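# Barrier Parameters and Sharp Safety Factors in Robust Conic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertsimas and Sim protect an uncertain conic constraint with a counterpart built on an interior point $V$ of the cone. They bound its probability of failure through a constant $\alpha$ that compares two norms. For the half-line, the second order cone and the semidefinite cone, $\alpha^2$ equals the barrier parameter $\nu$. We ask what remains of this coincidence for an arbitrary proper cone. **(a)** Under independent standard normal perturbations, the safety factor $2\sqrt{\nu-1}+\Phi^{-1}(1-\epsilon)$ keeps the probability of failure at most $\epsilon\le 1/2$, for every cone and every $V$. The constant 2 is optimal as $\nu\to\infty$. **(b)** This guarantee cannot be obtained through $\alpha$. Under the best inner product, $\nu\le\alpha^2\le2\nu$ for homogeneous cones, but the worst case of $\alpha$ over all cones and interior points is $(1-o(1))\nu$. **(c)** Up to a factor $1+\delta$ in the safety factor, the guarantee extends to a convex counterpart over copies of the same cone that contains the counterparts for all $V$ at once. Optimizing over $V$ exactly is NP-hard.

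**Key words.** Robust Optimization – Conic Optimization – Self-Concordant Barriers

## 1. Introduction

Consider the uncertain conic optimization problem

$$
\max\ c^\top x\quad\text{s.t.}\quad A_0(x)+\sum_{j=1}^N\tilde z_jA_j(x)\in K,\qquad x\in\mathcal X. \tag{1}
$$

Here $K$ is a proper cone (closed, convex, pointed, with nonempty interior) in a finite dimensional space $E$, the maps $A_j$ are affine, and $\tilde z\sim\mathcal N(0,I)$. Bertsimas and Sim [5] fix a point $V\in\operatorname{int}K$ and a safety factor $\Omega>0$, and replace the uncertain constraint by

$$
A_0(x)\succeq_K\Omega yV,\qquad t_jV\succeq_KA_j(x)\succeq_K-t_jV\quad(j=1,\dots,N),\qquad\|t\|_2\le y. \tag{2}
$$

Their analysis uses the norm $\|S\|_{K,V}=\min\{y:yV\succeq_KS\succeq_K-yV\}$. Let $\alpha$ be the ratio of its largest to its smallest value on the unit sphere of an inner product. For $\Omega>\alpha$, they show that a solution of (2) violates the constraint in (1) with probability at most

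$$
\frac{\sqrt e\,\Omega}{\alpha}\exp\Big(-\frac{\Omega^2}{2\alpha^2}\Big). \tag{3}
$$

They find $\alpha^2=1$, $2$ and $m$ for the half-line, the second order cone and the $m\times m$ semidefinite cone.

These three numbers are also the optimal parameters $\nu_K$ of self-concordant barriers for the three cones. This suggests that the quantity governing the cost of solving the nominal problem also governs the cost of protecting it. We ask two questions.

**(a)** What is the smallest safety factor that works for every cone with a given barrier parameter?

**(b)** Is $\alpha$ always $O(\sqrt{\nu_K})$ when the inner product is well chosen?

Earlier work bears on these questions as follows.

1. **Special cones.** For the semidefinite cone, a safety factor of order $\sqrt{\ln(m/\epsilon)}$ suffices [18] (see also [14]). Song and Zhang [17] prove bounds for hyperbolicity cones that are logarithmic in the degree. For (2) over these cones, with large $m$ or degree, such bounds are better than ours. They do not extend to arbitrary cones.

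2. **Barriers as regularizers.** Abernethy, Hazan and Rakhlin [1] bound regret by the local norms of a barrier. Kakade, Sridharan and Tewari [12] bound random sums by the range of a strongly convex function. These ideas can be adapted to give the order $\sqrt{\nu_K}$ for (2), and we borrow the use of local norms from [1]. Our contribution to question (a) is the exact leading constant, and a guarantee valid for a larger class of solutions.

3. **Ellipsoidal rounding.** The Dikin ellipsoid gives $\alpha\le\nu_K$. Central symmetry usually replaces a rounding factor by its square root. This happens for the dimension in John's theorem (see Xiong and Freund [19] for a recent refinement), and for the number of facets when a polytope is rounded by its Dikin ellipsoid [9]. The unit ball of $\|\cdot\|_{K,V}$ is centrally symmetric, but we know of no result deciding whether the same gain occurs for the barrier parameter.

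4. **The choice of $V$.** Bertsimas and Sim give a heuristic for improving $V$. They leave open the effective choice of a related scalar in quadratic constraints. For the semidefinite cone, the approximation of Ben-Tal and Nemirovski [4] needs no such choice. Cone-valued auxiliary variables, which we use to remove $V$, appear for interval and polyhedral uncertainty in [3, 20].

We show that the answer to (a) is $(2+o(1))\sqrt\nu$ at any fixed risk level $\epsilon\le1/2$. The answer to (b) is no: in the worst case, no ellipsoid improves asymptotically on the Dikin ellipsoid. Our proof of the guarantee therefore avoids a fixed inner product, and this also allows us to eliminate $V$ from the model.

Section 2 describes the solutions we analyze and recalls facts about barriers. Section 3 gives the counterpart without $V$. Section 4 proves the probabilistic guarantee and its optimality. Section 5 treats the constant $\alpha$, and Section 6 concludes.

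## 2. The robust model

### 2.1. Protected solutions

We write $A_j$ for $A_j(x)$, $\succeq$ for $\succeq_K$, and $K^*$ for the cone of linear functionals that are nonnegative on $K$. We call $x$ *$\Omega$-protected* if there are $T_1,\dots,T_N\in E$ such that

$$
T_j\succeq A_j\succeq-T_j\quad\forall j,\qquad\quad\Omega\Big(\sum_ju(T_j)^2\Big)^{1/2}\le u(A_0)\quad\forall u\in K^*. \tag{4}
$$

Every solution of (2) is $\Omega$-protected, with $T_j=t_jV$. Condition (4) gives $|u(A_j)|\le u(T_j)$ for $u\in K^*$. By the Cauchy–Schwarz inequality, it therefore implies $A_0+\sum_jz_jA_j\in K$ whenever $\|z\|_2\le\Omega$.

### 2.2. Barriers and related norms

When a point and a direction are understood, primes denote directional derivatives. A *$\nu$-barrier* for $K$ is a convex $C^3$ function $F$ on $\operatorname{int}K$ that tends to $+\infty$ at the boundary and satisfies

$$
|F'''|\le2(F'')^{3/2},\qquad F(\tau X)=F(X)-\nu\ln\tau\quad(\tau>0).
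$$

Let $\nu_K$ be the infimum of the possible values of $\nu$. We use the following standard facts [15, 16]. First, $\nu_K=\nu_{K^*}\ge1$. Second, the Hessian of $F$ at $X$ is an inner product $\langle\cdot,\cdot\rangle_X$, and the functional $g_X=-\nabla F(X)$ satisfies

$$
g_X(X)=\nu,\qquad\|P\|_X\le g_X(P)\ \ \forall P\in K,\qquad\|H\|_X\le1\Rightarrow X+H\in K. \tag{5}
$$

## 3. A counterpart without $V$ and its tractability

We first show that making $V$ a decision variable in (2) leads to a hard problem.

**Proposition 1.** *Fix a rational $\Omega>0$. It is NP-hard to decide whether (2) has a solution with $x\in\mathcal X$ and $V\in\operatorname{int}K$, even if $K$ is a nonnegative orthant and $\mathcal X$ is a polytope.*

*Proof.* Suppose that $A_0\in\operatorname{int}K$ and some $A_j$, $j\ge1$, is nonzero. Then (2) forces $y>0$ and $\|A_j\|_{K,A_0}\le t_j/(\Omega y)$. Hence (2) holds for some $V$ if and only if $\Omega^2\sum_j\|A_j\|_{K,A_0}^2\le1$, in which case $V=A_0$ works (compare [5, Theorem 6]).

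Take an instance $a_1,\dots,a_k$ of PARTITION, padded with zeros so that $k$ is a square. Let $K=\mathbb R_+^{2k}$, $A_0=\mathbf 1+x$ and $A_j=x_je_j/(\Omega\sqrt k)$ for $j\le 2k$. Define $\mathcal X$ by

$$
x\in[3/2,4]^{2k},\qquad x_j+x_{k+j}=11/2\quad(j\le k),\qquad\sum_{j\le k}a_j(x_j-x_{k+j})=0 .
$$

The condition above becomes $\sum_{j\le2k}\theta(x_j)\le k$, where $\theta(s)=s^2/(1+s)^2$. The function $\theta$ is strictly concave on $[3/2,4]$, and $\theta(3/2)+\theta(4)=1$. Thus $\theta(x_j)+\theta(x_{k+j})\ge1$, with equality exactly when $x_j-x_{k+j}=\pm5/2$. A solution exists if and only if a partition does. □

We avoid this difficulty by enlarging the feasible set. Ben-Tal and Nemirovski [2] construct, for each $\delta\in(0,1]$, a homogeneous linear system

$$
\sum_jP_{ij}t_j+p_iy+\sum_lQ_{il}w_l\ge0\qquad\forall i \tag{6}
$$

with $O(N\ln(2/\delta))$ variables and inequalities and the following two properties. Every $(t,y)$ with $\|t\|_2\le y$ extends to a solution. Every solution satisfies $\|t\|_2\le(1+\delta)y$.

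Reading (6) with variables $T_j,Y,W_l\in E$ gives our counterpart:

$$
\begin{aligned}
&A_0(x)\succeq\Omega Y,\\
&T_j\succeq A_j(x)\succeq-T_j&&\forall j,\\
&\textstyle\sum_jP_{ij}T_j+p_iY+\sum_lQ_{il}W_l\succeq0&&\forall i .
\end{aligned} \tag{7}
$$

It consists of $O(N\ln(2/\delta))$ affine conic constraints over $K$, against $2N+1$ in (2).

**Theorem 1.** *For every proper cone $K$:*

**(a)** *If $x$ is feasible in (2) for some $V\in\operatorname{int}K$, then $x$ is feasible in (7).*

**(b)** *If $x$ is feasible in (7), then $x$ is $\Omega/(1+\delta)$-protected.*

*Proof.* (a) Extend $(t,y)$ to a solution $(t,y,w)$ of (6), and put $T_j=t_jV$, $Y=yV$ and $W_l=w_lV$.

(b) For $u\in K^*$, the numbers $u(T_j),u(Y),u(W_l)$ solve (6). Hence

$$
\Big(\sum_ju(T_j)^2\Big)^{1/2}\le(1+\delta)u(Y)\le(1+\delta)u(A_0)/\Omega.\qquad\square
$$

*Remark 1.* The constraint $\|Ax\|_2^2+b^\top x+c\le0$ says that $(Ax,1,-b^\top x-c)$ belongs to $K=\{(a,p,q):\|a\|_2^2\le pq,\ p,q\ge0\}$. Its representations in [5], indexed by $\lambda>0$, come from the maps

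$$
(a,p,q)\mapsto\big(a,\ (\lambda p-q/\lambda)/2,\ (\lambda p+q/\lambda)/2\big).
$$

Each map sends $K$ onto the second order cone and $V=(0,1/\lambda,\lambda)$ to $(0,0,1)$. Choosing $\lambda$ is therefore a way of choosing $V$. Up to the factor $1+\delta$, the single second order cone program (7) does at least as well as every $\lambda$.

## 4. Probabilistic guarantees

Let $\Phi$ be the standard normal distribution function.

**Theorem 2.** *Let $K$ be a proper cone and $\tilde z\sim\mathcal N(0,I)$. If $x$ is $\Omega$-protected and $\Omega\ge2\sqrt{\nu_K-1}$, then*

$$
\mathrm P\Big(A_0+\sum_j\tilde z_jA_j\notin K\Big)\le1-\Phi\big(\Omega-2\sqrt{\nu_K-1}\big). \tag{8}
$$

*In particular, this applies to (2) for every $V$, and to (7) with $\Omega/(1+\delta)$ in place of $\Omega$.*

*Proof.* By (4), $A_0\in K$. Fix $V\in\operatorname{int}K$. Adding $\tau V$ to $A_0$ preserves (4), and the events of failure increase to the original event as $\tau\downarrow0$. We may therefore assume that $Y=A_0/\Omega$ is an interior point. Put $S=\sum_jz_jA_j$ and

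$$
\Lambda(z)=\min\{\rho:\rho Y\succeq S\}=\max\{u(S):u\in K^*,\ u(Y)=1\}.
$$

By the symmetry of $\tilde z$, the probability in (8) equals $\mathrm P(\Lambda(\tilde z)>\Omega)$. For $u\in K^*$ with $u(Y)=1$, condition (4) gives

$$
\sum_ju(A_j)^2\le\sum_ju(T_j)^2\le1 . \tag{9}
$$

Thus $\Lambda$ is convex and 1-Lipschitz. We bound its mean by smoothing the maximum and integrating by parts, a device familiar from Gaussian comparison inequalities [7].

Let $F$ be a $\nu$-barrier and let $\eta>0$. The function $\rho\mapsto\eta\rho+F(\rho Y-S)$ is strictly convex on $(\Lambda(z),\infty)$ and tends to $+\infty$ at both ends. Let $\rho$ be its minimizer, and put

$$
X=\rho Y-S,\qquad u=g_X/\eta .
$$

Then $u\in K^*$ by (5), and the optimality condition reads $u(Y)=1$. By the implicit function theorem, $\rho$ and $u$ are continuously differentiable in $z$.

Since $u(X)=\nu/\eta$, we have $\rho=u(S)+\nu/\eta$. Since $\|Y\|_X\le g_X(Y)=\eta$, we also have $X-Y/\eta\in K$. Therefore

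$$
\Lambda(z)\le\rho-\frac1\eta=u(S)+\frac{\nu-1}\eta . \tag{10}
$$

Differentiating with respect to $z_j$ gives $\eta\,\partial_ju=\langle A_j-(\partial_j\rho)Y,\cdot\,\rangle_X$. The identity $(\partial_ju)(Y)=0$ determines $\partial_j\rho$, and we obtain

$$
\eta\,(\partial_ju)(A_j)=\|A_j\|_X^2-\frac{\langle A_j,Y\rangle_X^2}{\|Y\|_X^2}\in\big[0,\|A_j\|_X^2\big].
$$

Because $T_j\pm A_j\in K$, (5) yields

$$
\|A_j\|_X\le\tfrac12\|T_j+A_j\|_X+\tfrac12\|T_j-A_j\|_X\le g_X(T_j)=\eta\,u(T_j).
$$

Hence $0\le(\partial_ju)(A_j)\le\eta\,u(T_j)^2$. By (9), both $u(A_j)$ and its derivative in $z_j$ are bounded. Gaussian integration by parts and (9) now give

$$
\mathrm E\,u(S)=\sum_j\mathrm E\,\tilde z_ju(A_j)=\sum_j\mathrm E\,(\partial_ju)(A_j)\le\eta .
$$

Together with (10), this shows that $\mathrm E\Lambda\le\eta+(\nu-1)/\eta$. Taking the infimum over $\eta$ and $F$ gives $\mathrm E\Lambda\le2\sqrt{\nu_K-1}$.

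A convex function of a Gaussian vector is at most its mean with probability at least $1/2$ (Kwapień [13]). The Euclidean $s$-neighborhood of a set of standard Gaussian measure at least $1/2$ has measure at least $\Phi(s)$ (Borell [6]). Since $\Lambda$ is 1-Lipschitz, $\mathrm P(\Lambda\le\mathrm E\Lambda+s)\ge\Phi(s)$ for $s\ge0$, and (8) follows. □

The barrier is used only in the proof, so it need not be computable. For a single linear inequality, (8) is attained. Table 1 compares (8) with the values reported in [5].

**Table 1.** Safety factors for failure probability $\epsilon$, from (3) / from (8)

| $\epsilon$ | Half-line | Second order cone | Semidefinite cone, $m=100$ |
|---|---|---|---|
| $10^{-1}$ | 2.76 / 1.28 | 3.91 / 3.28 | 27.6 / 21.2 |
| $10^{-3}$ | 4.21 / 3.09 | 5.95 / 5.09 | 42.1 / 23.0 |
| $10^{-6}$ | 5.68 / 4.75 | 7.99 / 6.75 | 56.8 / 24.7 |

*Remark 2.* The bound (3) does not extend to all protected solutions. Let $K=\{(a,s)\in\mathbb R^{N+1}:\|a_-\|_2\le s\}$, where $a_-$ is the negative part of $a$, and let $V=(0,1)$. Then

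$$
\|(a,s)\|_{K,V}=\max\{\|a_+\|_2+s,\ \|a_-\|_2-s\},
$$

so $\alpha\le\sqrt{10}$. The data $A_0=\Omega V$, $A_j=T_j=(e_j,0)$ satisfy (4). Yet the constraint fails whenever $\|\tilde z_-\|_2>\Omega$, an event whose probability tends to one as $N\to\infty$. By Theorem 2, $\nu_K\to\infty$ here. So for solutions of (2) and a particular $V$, (3) can be the better of the two bounds.

### 4.1. Constructing cones with a prescribed barrier parameter

The usual passage from a convex body to its conic hull [16] multiplies the barrier parameter by a constant. Our examples need a version that loses nothing asymptotically.

**Proposition 2.** *Let $r$ be a convex $C^3$ function on an open convex set $U\ni0$. Suppose that $r(0)<R$ and that $B=\{w\in U:r(w)\le R\}$ is compact. Let $k\ge1$ and $\gamma>0$, and suppose that in every direction, wherever $r<R$,*

$$
\frac{k|r'''|}{R-r}\le2\gamma\Big(\frac{kr''}{R-r}\Big)^{3/2}. \tag{11}
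$$

*Then the cone $C=\{(tw,t):w\in B,\ t\ge0\}$ satisfies $\nu_C\le(k+\sqrt k)(\gamma+2k^{-1/4})^2$.*

Appendix A contains the proof.

We also need two scalar functions. From now on $\delta\in(0,1)$ is a small parameter and $d=1+2\delta$. Let

$$
\kappa(s)=\begin{cases}0,&|s|\le\delta,\\ (|s|-\delta)^2/(4\delta),&\delta\le|s|\le3\delta,\\ |s|-2\delta,&|s|\ge3\delta .\end{cases}
$$

This function is $C^1$, with $|\kappa'|\le1$ and $(|s|-2\delta)_+\le\kappa(s)\le|s|$. Define $\varphi$ on $(-d,d)$ and $\psi$ on $\mathbb R$ by

$$
\varphi''=(1-\kappa)^{-2},\qquad\psi''=(1+\kappa)^{-2},
$$

with value and slope zero at the origin. They have the following properties.

**(i)** Both are even, convex and $C^3$, and both equal $s^2/2$ on $[-\delta,\delta]$. Since $|\kappa'|\le1$, both satisfy $|f'''|\le2(f'')^{3/2}$.

**(ii)** Near $\pm d$ we have $\varphi''=(d-|s|)^{-2}$. Hence $\varphi\to\infty$ there, and $M=\sup|\varphi'|/\sqrt{\varphi''}$ is finite.

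**(iii)** Since $\varphi''$ is nondecreasing in $|s|$, we have $\varphi''\ge1$ and $\varphi'(s)^2=2\int_0^s\varphi'\varphi''\le2\varphi(s)\varphi''(s)$.

**(iv)** Since $\int_0^\infty\psi''\le2\delta+1$, we have $\psi(s)\le d|s|$. By convexity, $\psi(s)\ge\delta|s|/2$ for $|s|\ge\delta$.

### 4.2. Optimality of the constant 2

Let $\Omega^*(\nu,\epsilon)$ be the infimum of the safety factors for which (2) guarantees failure probability at most $\epsilon$, for all proper cones with $\nu_K\le\nu$, all $V$ and all data.

**Theorem 3.**

**(a)** *Let $0<c<2$ and let $\nu$ be sufficiently large in terms of $c$. There are proper cones with $\nu_K\le\nu$, and solutions of (2) with $\Omega=c\sqrt\nu$, whose probability of failure is arbitrarily close to one.*

**(b)** *For each fixed $\epsilon\in(0,1/2]$, $\ \Omega^*(\nu,\epsilon)=(2+o(1))\sqrt\nu$ as $\nu\to\infty$.*

*Proof.* Part (b) follows from (a) and Theorem 2. For (a), put $k=\nu/(1+\delta)$, where $\delta$ is chosen in terms of $c$ so that

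$$
\Omega=c\sqrt\nu<\sqrt{(4-\delta)k}\,/d. \tag{12}
$$

On $U=(-d,d)^N$, let

$$
f(w)=\sum_i\varphi(w_i),\qquad r=\sqrt{\delta k+2f},\qquad R=2\sqrt k .
$$

The set $B=\{w:2f(w)\le(4-\delta)k\}$ is compact by (ii). We verify (11) with a constant $\gamma$ that tends to one as $k\to\infty$, uniformly in $N$.

Fix a point $w$ and a direction $h$, and put

$$
v_i=\sqrt{\varphi''(w_i)}\,h_i,\qquad b_i=\frac{\varphi'(w_i)}{r\sqrt{\varphi''(w_i)}},\qquad q=\|v\|_2^2-(b^\top v)^2 .
$$

Differentiating $r^2=\delta k+2f$ gives

$$
r'=b^\top v,\qquad rr''=q,\qquad rr'''=f'''-3r'q/r .
$$

By (iii), $\|b\|_2^2\le2f/r^2=1-\delta k/r^2$. Hence $q\ge0$ and $r$ is convex.

On $B$ we have $\delta k\le r^2\le4k$. It follows that $q\ge\delta\|v\|_2^2/4$, and that

$$
|r'|\le2\sqrt{q/\delta},\qquad\|b\|_3^3\le\|b\|_\infty\le M/\sqrt{\delta k}.
$$

Since $\|b\|_2\le1$, expanding the square shows that $\|v-r'b\|_2^2\le q$. Thus $\|v\|_3\le\sqrt q+|r'|\,\|b\|_3$. By (i), $|f'''|\le2\|v\|_3^3$. Combining these estimates,

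$$
r|r'''|\le2\gamma q^{3/2},\qquad\gamma=\Big(1+\frac{2M^{1/3}}{\sqrt\delta\,(\delta k)^{1/6}}\Big)^3+\frac3{\delta\sqrt k}.
$$

Now let $\beta=k/(r(R-r))$. The choice $R=2\sqrt k$ gives $\beta\ge4k/R^2=1$. Therefore

$$
\frac{k|r'''|}{R-r}=\beta r|r'''|\le2\gamma(\beta q)^{3/2}=2\gamma\Big(\frac{kr''}{R-r}\Big)^{3/2}.
$$

For large $k$, Proposition 2 gives $\nu_C\le(1+\delta)k=\nu$ for every $N$.

Take the dual cone $K=C^*=\{(a,s):s+a^\top w\ge0\ \ \forall w\in B\}$, which has $\nu_K\le\nu$. Let

$$
V=(0,1),\qquad A_0=\Omega V,\qquad A_j=\frac{(e_j,0)}{d\sqrt N}.
$$

Since $B\subset(-d,d)^N$, these data satisfy (2) with $t_j=1/\sqrt N$ and $y=1$.

Keep $k$ fixed and let $N\to\infty$. With probability tending to one, every entry of $w=-\sqrt{(4-\delta)k}\,\tilde z/\|\tilde z\|_2$ lies in $[-\delta,\delta]$. In that case $2f(w)=\|w\|_2^2=(4-\delta)k$, so $w\in B$. The constraint $A_0+\sum_j\tilde z_jA_j\in K$ then requires

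$$
\Omega\ge\frac{\sqrt{(4-\delta)k}}d\cdot\frac{\|\tilde z\|_2}{\sqrt N}.
$$

By (12) and the law of large numbers, this fails with probability tending to one. □

In particular, substituting $\alpha=\sqrt{\nu_K}$ in (3) gives a statement that is false for general cones.

## 5. The constant $\alpha$ for general cones

The counterpart (2) involves no inner product, so we may choose the one most favorable to (3). Let $\hat\alpha_{K,V}$ be the least $\alpha$ for which some Euclidean norm $|\cdot|$ on $E$ satisfies

$$
\|S\|_{K,V}\le|S|\le\alpha\|S\|_{K,V}\qquad\forall S. \tag{13}
$$

Part (a) of the next proposition is the classical Dikin estimate. Part (b) extends the examples of [5] to all homogeneous cones.

**Proposition 3.** *Let $V\in\operatorname{int}K$.*

**(a)** *For every proper cone, $\hat\alpha_{K,V}\le\nu_K$.*

**(b)** *If $K$ is homogeneous, then $\nu_K\le\hat\alpha_{K,V}^2\le2\nu_K$.*

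*Proof.* (a) Take the Hessian norm $\|\cdot\|_V$ of a $\nu$-barrier. By (5), $\|S\|_{K,V}\le\|S\|_V$. If $V\pm S\in K$, then $\|S\|_V\le\frac12\|V+S\|_V+\frac12\|V-S\|_V\le g_V(V)=\nu$.

(b) By Güler and Tunçel [10], $\nu_K$ is the rank $m$ of $K$. By Ishi [11] (see [8, Theorem 2.1]), $K$ is isomorphic to the set of positive semidefinite elements in a space of symmetric matrices with $m\times m$ blocks of the following form. The diagonal blocks are $X_{ii}=x_iI$ with arbitrary $x_i$. For $i<j$, the block $X_{ij}$ ranges over a linear space on which $X_{ij}^\top X_{ij}=x_{ij}^2I$, where $x_{ij}$ is the spectral norm of $X_{ij}$.

By homogeneity we may take $V=I$, so that $\|\cdot\|_{K,V}$ is the spectral norm $\|\cdot\|$. The block diagonal matrices form a copy of $\ell_\infty^m$, whose distance from Euclidean space is $\sqrt m$. This proves the lower bound.

For the upper bound, use the positive definite quadratic form $|X|^2=\sum_ix_i^2+2\sum_{i<j}x_{ij}^2$. The spectral norm of $X$ is at most the Frobenius norm of the matrix of its block norms, so $\|X\|\le|X|$. The $j$th diagonal block of $X^2$ dominates $(x_j^2+\sum_{i<j}x_{ij}^2)I$, so this scalar is at most $\|X\|^2$. Summing over $j$ gives $|X|^2\le2m\|X\|^2$. □

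Without homogeneity, it is part (a) that describes the worst case.

**Theorem 4.** *As $\nu\to\infty$,*

$$
\sup\{\hat\alpha_{K,V}:K\text{ proper},\ \nu_K\le\nu,\ V\in\operatorname{int}K\}=(1-o(1))\,\nu .
$$

*Proof.* The upper bound is Proposition 3(a). For the lower bound we construct a body that is short along the vectors of one orthonormal basis and long along those of another.

Put $k=\nu/(1+\delta)^3$. Let $N$ be a power of two, and let $H$ be the normalized Sylvester–Hadamard matrix, which is symmetric and orthogonal with entries $\pm N^{-1/2}$. On $U=(-d,d)^N$, let

$$
r(w)=\sum_j\psi\big((Hw)_j\big)+\sum_i\Big(\varphi(w_i)-\frac{w_i^2}2\Big),\qquad R=k.
$$

Both sums are even, convex and nonnegative, and $B=\{r\le k\}$ is compact. We verify (11) with $\gamma=1+\delta$ when $N$ is large in terms of $k$ and $\delta$.

Let $w\in B$ and $y=Hw$. Since $\sum_j\psi(y_j)\le k$, properties (i) and (iv) give

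$$
\|w\|_2=\|y\|_2\le L:=\sqrt{2k}+2k/\delta .
$$

The sets $I=\{i:|w_i|>\delta\}$ and $J=\{j:|y_j|>\delta\}$ therefore have at most $L^2/\delta^2$ elements each. Moreover, $\psi''(y_j)\ge(1+L)^{-2}$ for all $j$. For a direction $h$, put

$$
p=\sum_{i\in I}h_i^2+\sum_{j\in J}(Hh)_j^2,\qquad q=\sum_{i\in I}\varphi''(w_i)h_i^2+\sum_{j\in J}\psi''(y_j)(Hh)_j^2 .
$$

Then $p\le(1+L)^2q$. By (i) and the orthogonality of $H$,

$$
r''=q+\|h\|_2^2-p,\qquad|r'''|\le2q^{3/2}.
$$

The number $p$ is the sum of the squared inner products of $h$ with the vectors $e_i$, $i\in I$, and $He_j$, $j\in J$. Their Gram matrix differs from the identity, in spectral norm, by at most

$$
\sqrt{|I||J|/N}\le\theta:=L^2/(\delta^2\sqrt N).
$$

Hence $p\le(1+\theta)\|h\|_2^2$, and

$$
r''\ge q-\theta p\ge\big(1-\theta(1+L)^2\big)q .
$$

For large $N$ we conclude that $|r'''|\le2(1+\delta)(r'')^{3/2}$ throughout $B$. Since $k/(R-r)\ge1$, (11) follows. By Proposition 2, the cone $K$ over $B$ has $\nu_K\le(1+\delta)^3k=\nu$ once $k$ is large.

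Let $V=(0,1)$. Since $B$ is symmetric, $\|(w,0)\|_{K,V}$ is the gauge $\|w\|_B$. From $B\subset(-d,d)^N$ we get $\|e_i\|_B\ge1/d$. For large $N$, the entries of $(k/d)He_j$ lie in $[-\delta,\delta]$, so the value of $r$ at this point is $\psi(k/d)\le k$. Thus $\|He_j\|_B\le d/k$.

Finally, let $|\cdot|$ satisfy (13). The trace of a quadratic form is the same in all orthonormal bases, so

$$
\frac N{d^2}\le\sum_i|(e_i,0)|^2=\sum_j|(He_j,0)|^2\le\frac{\alpha^2Nd^2}{k^2}.
$$

Hence $\hat\alpha_{K,V}\ge k/d^2=\nu/\big((1+\delta)^3(1+2\delta)^2\big)$. Since $\delta$ is arbitrary, the theorem follows. □

*Remark 3.* Restricting the barrier to the section $t=1$ gives a statement about convex bodies. There are centrally symmetric bodies with a self-concordant barrier of parameter $\nu$ that no ellipsoid rounds within a factor better than $(1-o(1))\nu$. Thus the dimension cannot be replaced by the barrier parameter in the symmetric case of John's theorem.

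*Remark 4.* Theorem 4 concerns the worst interior point, not the minimum over $V$ that is also considered in [5]. Any interior point can be the relevant one: by the proof of Proposition 1, the least conservative choice is the nominal slack $V=A_0$. For the pairs $(K,V)$ just constructed, (3) gives no information until $\Omega$ is about $\nu$, whatever the inner product. Theorem 2 applies from $\Omega=2\sqrt{\nu-1}$.

## 6. Conclusions

We have determined how the barrier parameter enters the robust counterpart of Bertsimas and Sim in the worst case over proper cones.

**(a)** For independent standard normal perturbations and $\epsilon\le1/2$, the safety factor $2\sqrt{\nu_K-1}+\Phi^{-1}(1-\epsilon)$ always suffices, and its leading constant is optimal as $\nu_K\to\infty$.

**(b)** Under the best inner product, $\alpha$ is of order $\sqrt{\nu_K}$ for homogeneous cones, but it can be asymptotic to $\nu_K$ in general.

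**(c)** The interior point can be removed from the model. The cost is a factor $1+\delta$ in the safety factor and a factor $O(\ln(2/\delta))$ in the number of conic constraints.

## A. Proof of Proposition 2

Let $l=\sqrt k$. On $\operatorname{int}C$, define

$$
p(w,t)=t\big(R-r(w/t)\big),\qquad G=-k\ln p-l\ln t .
$$

The function $G$ tends to $+\infty$ at the boundary and is logarithmically homogeneous with parameter $k+l$. By homogeneity, it suffices to estimate its derivatives at points $(w,1)$.

Write a direction as $(h+\tau w,\tau)$. At step $s$ along it, the value of $p$ is $(1+s\tau)\big(R-r(w+sh/(1+s\tau))\big)$. At $s=0$, with derivatives of $r$ taken in the direction $h$, this gives $p''=-r''$ and $p'''=-r'''+3\tau r''$. Put

$$
a=\sqrt{kr''/p},\qquad b=\sqrt k\,|p'|/p,\qquad c=\sqrt l\,|\tau| .
$$

Then $G''=a^2+b^2+c^2$, so $G$ is convex. Moreover,

$$
G'''=\frac{k(r'''-3\tau r'')}p-\frac{3kp'r''}{p^2}-\frac{2k(p')^3}{p^3}-2l\tau^3 .
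$$

Using (11), $l\le k$, and the inequality $3a^2s+2s^3\le2(a^2+s^2)^{3/2}$ for $s\ge0$, we obtain

$$
|G'''|\le2\gamma a^3+\frac{3a^2b+2b^3}{\sqrt k}+\frac{3a^2c+2c^3}{\sqrt l}\le2\Big(\gamma+\frac2{\sqrt l}\Big)(G'')^{3/2}.
$$

Hence $(\gamma+2/\sqrt l)^2G$ is a barrier with the stated parameter. □

## References

1. Abernethy, J., Hazan, E., Rakhlin, A.: Competing in the dark: an efficient algorithm for bandit linear optimization. In: Proceedings of COLT (2008)
2. Ben-Tal, A., Nemirovski, A.: On polyhedral approximations of the second-order cone. Math. Oper. Res. **26**, 193–205 (2001)
3. Ben-Tal, A., Nemirovski, A.: On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty. SIAM J. Optim. **12**, 811–833 (2002)
4. Ben-Tal, A., Nemirovski, A.: On safe tractable approximations of chance-constrained linear matrix inequalities. Math. Oper. Res. **34**, 1–25 (2009)
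5. Bertsimas, D., Sim, M.: Tractable approximations to robust conic optimization problems. Math. Program. **107**, 5–36 (2006)
6. Borell, C.: The Brunn–Minkowski inequality in Gauss space. Invent. Math. **30**, 207–216 (1975)
7. Chatterjee, S.: An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424 (2005)
8. Chua, C.B.: Carathéodory number of homogeneous convex cones. arXiv:2511.17051 (2025)
9. Gouveia, J., Parrilo, P.A., Thomas, R.R.: Approximate cone factorizations and lifts of polytopes. arXiv:1308.2162 (2013)
10. Güler, O., Tunçel, L.: Characterization of the barrier parameter of homogeneous convex cones. Math. Program. **81**, 55–76 (1998)
11. Ishi, H.: Matrix realization of a homogeneous cone. In: Geometric Science of Information, Lecture Notes in Computer Science 9389. Springer (2015)
12. Kakade, S.M., Sridharan, K., Tewari, A.: On the complexity of linear prediction: risk bounds, margin bounds, and regularization. In: Advances in Neural Information Processing Systems 21 (2008)
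13. Kwapień, S.: A remark on the median and the expectation of convex functions of Gaussian vectors. In: Probability in Banach Spaces 9, pp. 271–272. Birkhäuser (1994)
14. Nemirovski, A.: Regular Banach spaces and large deviations of random sums. Manuscript (2004)
15. Nesterov, Yu.: Lectures on Convex Optimization, 2nd edn. Springer (2018)
16. Nesterov, Yu., Nemirovskii, A.: Interior-Point Polynomial Algorithms in Convex Programming. SIAM, Philadelphia (1994)
17. Song, Z., Zhang, R.: Hyperbolic concentration, anti-concentration, and discrepancy. arXiv:2008.09593 (2020)
18. Tropp, J.A.: User-friendly tail bounds for sums of random matrices. Found. Comput. Math. **12**, 389–434 (2012)
19. Xiong, Z., Freund, R.M.: Symmetry-dependence in rounding of a convex body. arXiv:2608.30876 (2026)
20. Zhen, J., de Ruiter, F.J.C.T., Roos, E., den Hertog, D.: Robust optimization for models with uncertain second-order cone and semidefinite programming constraints. INFORMS J. Comput. **34**, 196–210 (2022)
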